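# The Exact Generalization Benefit of Model Invariance in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant models learn from samples that are far too small to cover the input space. This paper determines how many samples an invariance saves in that regime. We find the minimax risk of learning invariant Lipschitz functions in high dimension, including the leading constant, and show that a ridge regression attains it. The risk depends on the data and the transformations only through a *spectral profile*. The result holds under a spectral condition, which we prove for every permutation group acting on i.i.d. coordinates, for approximate invariance under local deformations that do not form a group, for stationary Gaussian signals, and for rotated point clouds. For Gaussian or uniform coordinates and any permutation group, the number of samples needed for squared error $\varepsilon$ is asymptotically an explicit constant times the number of orbits of the group on sets of $\lfloor 1/\varepsilon\rfloor$ coordinates. This gives a training-free rule for selecting transformations. We also prove that the sample covering number can rank transformations in the wrong order.

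## 1 Introduction

Many prediction tasks have symmetries. The label of an image survives a small shift, and a property of a graph survives a relabeling of its vertices. Building a symmetry into a model saves data. One would like to know how much it saves, and which of two candidate symmetries saves more.

Zhu, An and Huang [20] studied these questions for Lipschitz models. They bounded model complexity using the *sample covering number*, the least number of examples whose orbits approximate the whole sample, and proposed to select transformations that make it small. In high dimension, however, examples stay far apart until the sample is exponentially large, even after the best shift or flip. A benefit that appears with polynomially many samples needs another explanation.

Existing theory gives parts of one. Minimax rates with invariance are known on a fixed manifold as the sample size grows [17]. In growing dimension, particular kernel methods save a factor $d^\alpha$ for certain groups, with $\alpha\le1$ [10]. For Lipschitz functions of Gaussian data, even without invariance, the optimal sample complexity was known only as $d^{\Theta(1/\varepsilon)}$ [5]. An unspecified constant in that exponent hides the entire benefit of translation invariance.

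In this paper we solve the high-dimensional minimax problem up to a vanishing error.

**Contributions.** Our main result (Theorem 3.3) expresses the minimax risk over invariant, or approximately invariant, Lipschitz models through a scalar equation. The lower bound applies to every learning algorithm. The theorem assumes that no single input direction dominates the gradients of the smooth invariant functions. Theorem 3.4 proves this assumption for four families of problems. The first family places no restriction on the permutation group.

For Gaussian or uniform coordinates we solve the equation (Corollary 3.5). Let $D_k(G)$ be the number of orbits of $G$ on $k$-element sets of coordinates, and let $\sigma^2$ be the noise variance. For $\frac1{k+1}<\varepsilon<\frac1k$, the sample complexity is
$$n(\varepsilon)=(1+o(1))\,(\sigma^2+\varepsilon)\,\tau(\varepsilon)\,D_k(G)\qquad\text{as }D_k(G)\to\infty,$$
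where $\tau$ is explicit and independent of $G$. Thus flips are worth exactly a factor $2$ in data, and translations exactly a factor $d$ once $k\ge2$. To our knowledge, both the exponent and the constant are new even for the trivial group.

Finally, we show that the sample covering number can prefer a group that needs $\Theta(d^3)$ samples to one that needs $O(1)$ (Proposition 5.1).

## 2 Preliminaries

**Data distribution.** Inputs have a smooth positive density $e^{-U}$ on a closed convex subset $\mathcal X$ of a Euclidean space. Call this law $\mu$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2(\mu)$ norm of a function or the operator norm of a matrix. Let $\mathcal L=-\Delta+\nabla U\cdot\nabla$, with Neumann boundary conditions.

We call $\mu$ *$K$-regular* if $\nabla^2U\succeq-KI$, the logarithmic Sobolev inequality $\operatorname{Ent}_\mu(f^2)\le K\,\mathbb E|\nabla f|^2$ holds, and $\mathcal L$ has discrete spectrum.

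By *i.i.d. data* we mean $\mu=\nu^{\otimes d}$ for a fixed $\nu$ that is either standard Gaussian or has a smooth positive density on a smooth compact convex body. The $d$ factors are called *sites*. Such data are $K$-regular with $K$ independent of $d$.

**Data transformations.** Let $T$ be a random orthogonal map that preserves $\mu$. Its support need not be a group. The *invariance loss* of a model is
$$\mathcal I(f)=\mathbb E\big(f(Tx)-f(x)\big)^2 .$$

**Model invariance.** For a tolerance $\delta\ge0$, the model class is
$$\mathcal H=\{f:\ f\text{ is 1-Lipschitz},\ \ \mathbb Ef=0,\ \ \mathcal I(f)\le\delta\}.$$
When $\delta=0$, the last condition means invariance under the compact group $G$ generated by the support of $T$.

**Minimax risk and sample complexity.** A learner knows $\mu$, $\mathcal H$ and the noise level $\sigma>0$. It observes $n$ independent pairs with $x_i\sim\mu$ and $y_i=f(x_i)+N(0,\sigma^2)$. Define
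$$R_n=\inf_{\hat f}\sup_{f\in\mathcal H}\mathbb E\|\hat f-f\|^2,\qquad n(\varepsilon)=\min\{n:R_n\le\varepsilon\}.$$

## 3 Exact Benefit of Model Invariance

We first define the quantity that governs the risk (Section 3.1). We then state the main theorem (Section 3.2) and evaluate it for permutation groups (Section 3.3). All proofs are in Appendix B.

### 3.1 Spectral Profile Induced by Data Transformations

Measure-preserving isometries commute with $\mathcal L$. Hence the centered functions have an orthonormal basis $(\varphi_j)$ with $\mathcal L\varphi_j=\lambda_j\varphi_j$ that also diagonalizes $\mathcal I$. For $f=\sum_jf_j\varphi_j$,
$$\mathbb E|\nabla f|^2=\sum_j\lambda_jf_j^2,\qquad \mathcal I(f)=\sum_j\theta_jf_j^2,\qquad 0\le\theta_j\le4 .$$

**Definition 3.1 (Spectral profile).** For $t>0$, let
$$\Psi(t)=\sup\Big\{\sum_j\frac{q_j}{1+tq_j}:\ q_j\ge0,\ \ \sum_j\lambda_jq_j\le1,\ \ \sum_j\theta_jq_j\le\delta\Big\}.$$
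Let $\rho_n$ be the unique solution of
$$\rho=\Psi\Big(\frac n{\sigma^2+\rho}\Big).$$
The *effective dimension* is $d_{\rm eff}(\varepsilon)=\inf\{t:\Psi(t)\le\varepsilon\}$.

The function $\Psi$ is Pinsker's functional [13] for two quadratic constraints. The denominator $\sigma^2+\rho$ says that the unlearned part of the target acts as extra noise. We have $\rho_n\le\varepsilon$ exactly when $n\ge(\sigma^2+\varepsilon)d_{\rm eff}(\varepsilon)$.

The profile constrains only the average squared gradient, while $\mathcal H$ constrains the gradient everywhere. The next condition closes this gap. Put
$$J(\lambda,\theta)=\{j:\lambda_j\le\lambda,\ \theta_j\le\theta\},\qquad M_J(x)=\sum_{j\in J}\nabla\varphi_j(x)\nabla\varphi_j(x)^\top .$$
For fixed $\lambda$, the expected trace of $M_J$ is of order $|J|$.

**Definition 3.2 (Diffuse problems).** Consider a sequence of $K$-regular problems with the same $K,\sigma,\delta$. It is *diffuse* if the following holds for a dense set of $\lambda>0$ and for every $\theta>0$ (for $\theta=0$ instead, when $\delta=0$). Along every subsequence on which $|J(\lambda,\theta)|\to\infty$,
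$$\mathbb E\|M_{J(\lambda,\theta)}\|=o(|J(\lambda,\theta)|).$$

### 3.2 Exact Minimax Risk of Lipschitz Models

**Theorem 3.3.** *Along any diffuse sequence of problems, and for any sample sizes $n\to\infty$,*
$$R_n-\rho_n\to0 .$$

No relation between the sample size, the dimension and the transformations is assumed. The next theorem verifies the hypothesis.

**Theorem 3.4.** *Every sequence of problems from one of the following families is diffuse.*

*(a) The data are i.i.d., $\delta=0$, and $G$ is any group of permutations of the sites.*

*(b) The data are i.i.d. on a periodic cubic grid of fixed dimension, $\delta>0$, and $T$ is any random permutation that moves each site by at most a fixed distance.*

*(c) The data are centered Gaussian on $\mathbb Z/d$, with circulant covariance whose eigenvalues are $S(2\pi j/d)$. Here $S$ is a fixed continuous, positive, even function on the circle with maximum $S(0)=1$. Also $\delta=0$, and $G$ is any group of cyclic shifts and reflections.*

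*(d) The data are $d$ independent standard Gaussian points in a fixed space $\mathbb R^m$, $\delta=0$, and $G$ is a fixed compact subgroup of $O(m)$ acting on all points at once.*

Since the sequence is arbitrary, the convergence in Theorem 3.3 is uniform over each family. In case (a), for example,
$$\lim_{n\to\infty}\ \sup_{d}\ \sup_{G\le S_d}\ |R_n-\rho_n|=0 .$$

### 3.3 Closed Form for Permutation Groups

For an integer $k\ge1$ and $\frac1{k+1}<\varepsilon<\frac1k$, define
$$\tau(\varepsilon)=\begin{cases}\dfrac1\varepsilon-k,&\varepsilon\ge1/\sqrt{k(k+1)},\\[3mm]\dfrac{(\sqrt{k+1}-\sqrt k)^2}{(k+1)\varepsilon-1},&\varepsilon<1/\sqrt{k(k+1)}.\end{cases}$$

**Corollary 3.5.** *Let $\mu$ be standard Gaussian on $\mathbb R^d$ or uniform on $[0,\pi]^d$. Let $\delta=0$, and fix $\sigma$, $k$ and $\varepsilon$ as above. Uniformly over $d$ and $G\le S_d$,*
$$n(\varepsilon)=(1+o(1))\,(\sigma^2+\varepsilon)\,\tau(\varepsilon)\,D_k(G)\qquad\text{as }D_k(G)\to\infty .$$
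*If $D_k(G)$ stays bounded, then so does $n(\varepsilon)$.*

When $D_k(G)\to\infty$, invariance therefore divides the sample complexity by $(1+o(1))\binom dk/D_k(G)$. The sample complexity is bounded independently of the dimension if and only if $D_k(G)$ is bounded.

## 4 Minimax Learning Algorithm

**Setup.** The algorithm takes the sample, the problem $(\mu,T,\delta,\sigma)$ and a precision $\eta>0$.

**Step 1.** Keep the eigenfunctions with $\lambda_j$ up to about $1/\eta$. If $\delta=0$, keep only the invariant ones. Round the eigenvalues up to a grid of mesh $\eta$, as specified in Appendix B.1.

**Step 2.** Solve the finite concave program and the scalar equation of Definition 3.1 for the rounded spectrum. Let $(q_j)$ be the maximizer.

**Step 3.** Output $\hat f=\sum_{q_j>0}\hat w_j\varphi_j$, where $\hat w$ minimizes
$$\frac1{\sigma^2}\sum_{i=1}^n\Big(y_i-\sum_jw_j\varphi_j(x_i)\Big)^2+\sum_j\frac{w_j^2}{q_j}.$$

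Along a diffuse sequence with $\rho_n$ bounded away from zero, the worst-case risk of this estimator is $R_n+O(\eta)+o(1)$.

In the setting of Corollary 3.5, the features are orbit sums of products of Hermite polynomials or cosines. Graph search finds the orbits from generators of $G$. The running time is thus polynomial for fixed $\eta$, however large the group is.

## 5 Selection of Data Transformations

**Suitability measurement.** Among transformations that preserve the labels, Theorem 3.3 favors the one with the smallest effective dimension. In the setting of Corollary 3.5 this means minimizing
$$D_k(G)=\mathbb E_{g\in G}\,\#\{A\subseteq[d]:|A|=k,\ gA=A\}.$$

**Comparison with sample covers.** Let $\mathcal N_G(r,\mathcal S)$ be the sample covering number of [20]. It is the least size of an $r$-cover of the sample $\mathcal S$ by its own points, in the distance $\min_{g\in G}|x-gx'|$.

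**Proposition 5.1.** *Let $d$ be even, and let $\mathcal S$ consist of $n$ standard Gaussian points with $\log n=o(d)$. Let $G_1$ be generated by the transpositions $(2i-1\ \,2i)$. Let $G_2\le S_d$ satisfy $\log|G_2|=o(d)$. With probability tending to one,*
$$\mathcal N_{G_1}(r,\mathcal S)\le\mathcal N_{G_2}(r,\mathcal S)\quad\text{for every }r,$$
*and at $r=\sqrt{3d/2}$ the two sides equal $1$ and $n$.*

*Nevertheless, for $\frac14<\varepsilon<\frac13$, the sample complexity is $\Theta(d^3)$ for $G_1$. It is $\Theta(d^2)$ when $G_2$ is the group of cyclic shifts. It is $O(1)$ when $d-1$ is prime and $G_2=\mathrm{PGL}_2(\mathbb F_{d-1})$ acts on the projective line.*

The upper bounds of [20] are unaffected. The example concerns their selection rule, which fails here although all the transformations preserve distances, labels and the data distribution.

No distribution-free statistic of the unlabeled sample can certify the risks in Corollary 3.5 either.

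**Proposition 5.2.** *Let $G\le S_d$, $n\to\infty$ and $\log n+\log|G|=o(d)$. Suppose that a statistic $Z(\mathcal S)\in[0,1]$ satisfies $\mathbb EZ\ge\min(1,R_n)$ under every $G$-invariant distribution on $\mathbb R^d$. Then $\mathbb EZ\to1$ under the standard Gaussian distribution.*

**Limitations.** The error in Theorem 3.3 is additive and comes without a rate, so the theorem describes learning to a fixed accuracy. The transformations must be isometries that preserve $\mu$. Outside the four families of Theorem 3.4, diffuseness is a hypothesis. Corollary 3.5 excludes the thresholds $\varepsilon=1/k$. Our results concern the best possible learner and do not predict the behavior of a particular neural network.

## 6 Examples

**Exact invariance.** Fix $k\ge2$ and $\frac1{k+1}<\varepsilon<\frac1k$, and take standard Gaussian data. The table gives the asymptotic ratio of the sample complexities without and with invariance. The counts are in Appendix B.3.

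| Transformations | Group size | Gain |
|---|---|---|
| Horizontal flip | $2$ | $2$ |
| Periodic translations of a signal or image | $d$ | $d$ |
| Swaps within $d/2$ disjoint pairs | $2^{d/2}$ | $2^k$ |
| Reordering $m\ge k$ tokens of length $d/m\to\infty$ | $m!$ | $m^k/\mathrm{Bell}(k)$ |
| Rotating a point cloud in $\mathbb R^3$ | infinite | $3^k/\mathbb E_{g\in SO(3)}(\operatorname{tr}g)^k$ |

The size of the group is a poor guide to the gain. Rotations, for instance, give a factor $9$ for $k=2$ and $27$ for $k=3$. For weighted graphs under vertex relabeling, $D_k$ counts unlabeled graphs with $k$ edges, so the sample complexity is bounded.

**Approximate invariance.** Let $T$ shift a standard Gaussian signal cyclically by a random amount $s$ with a fixed bounded law. This is a periodic model of random cropping. For $k\ge1$ and $\tau>0$, the profile $\Psi\big(\tau\binom dk\big)$ converges to
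$$\sup_{a(\cdot)\ge0,\ b\ge0}\Big\{b+\mathbb E\frac{a(\omega)}{1+\tau a(\omega)}:\ k\,\mathbb Ea(\omega)+(k+1)b\le1,\ \ \mathbb E\big[|1-e^{is\omega}|^2a(\omega)\big]\le\delta\Big\},$$
where $\omega$ is uniform on the circle and independent of $s$. Theorem 3.3 turns this into the exact learning curve.

## 7 Related Work

**The input space perspective.** Sokolić et al. [15], Zhu et al. [20] and Sverdlov et al. [16] bound generalization by covering the inputs modulo transformations. Such bounds apply to far more distributions than ours. Proposition 5.2 shows a cost of that generality.

**The function space perspective.** Elesedy and Zaidi [7] prove a strict benefit for linear models. Bietti, Venturi and Bruna [4] give upper bounds for kernel regression with groups or sets of permutations. Tahmasebi and Jegelka [17] obtain minimax rates on a fixed manifold. Tahmasebi and Weber [18] derive dimension-free guarantees from the stabilization of spaces of invariant polynomials.

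The closest work on invariance is by Mei, Misiakiewicz and Montanari [10]. They identify the dimension of invariant polynomial spaces as the source of the gain for kernel methods. They treat groups that reduce this dimension by a factor $d^\alpha$ with $\alpha\le1$, at sample sizes polynomially separated from the transitions. We treat all learners and all permutation groups, and determine the risk through the transitions.

**Lipschitz regression and exact constants.** Bizeul and Klartag [5] find the high-dimensional minimax risk for Lipschitz functions up to a constant factor, without invariance. Their results also cover vanishing $\varepsilon$. We borrow their idea of smoothing random polynomials with the diffusion semigroup. Approximating a Sobolev function by a Lipschitz one outside a small set is the theme of [1]. Our Step (II) does this with no asymptotic loss in the Lipschitz constant.

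The Gaussian least favorable prior goes back to Pinsker [13]. Exact high-dimensional minimax risks are known for linear models [6] and for kernel ellipsoids on the sphere [9]. Step (III) is a leave-one-out calculation of the kind used in [2, 11]. The use of tensor contractions in Lemma B.1 comes from the theory of Gaussian chaos [12].

## 8 Conclusion

For diffuse problems, the spectral profile determines the minimax risk of invariant Lipschitz models. For permutation groups acting on Gaussian or uniform data, the answer is a count of orbits on small sets of coordinates. It remains open to find the exact risk when a few input directions dominate, or when the transformations are not isometries.

## Appendix A. Standard Tools

Let $\mu$ be $K$-regular and $P_s=e^{-s\mathcal L}$. The constants below depend only on $K$ and their subscripts. Facts (F1)–(F4) are in [3, Chapters 3–5]. Fact (F4) is Wang's Harnack inequality [19]. See [8, 14] for versions of (F3) and (F4) that cover all convex domains.

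**(F1)** $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$, so $\lambda_j\ge1/K$. Centered 1-Lipschitz functions satisfy $\|f\|_{L^p}\le C_p$.

**(F2)** $\|f\|_{L^p}\le C_{p,\Lambda}\|f\|$ on the span of the eigenfunctions with eigenvalue at most $\Lambda$.

**(F3)** $|\nabla P_sf|\le e^{Ks}P_s|\nabla f|$.

**(F4)** $(P_sh(x'))^2\le P_s(h^2)(x)\exp(C_s|x-x'|^2)$ for $h\ge0$.

**(F5)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It falls below its mean by $a$ with probability at most $e^{-a^2/2L^2}$. Also, for probability measures $P,P'$ and an event $E$,
$$P'(E)\log(1/P(E))\le\mathrm{KL}(P'\|P)+\log2 .$$

**(F6)** For a symmetric tensor $A$ of order $k$, let $I_k(A)$ be the associated Hermite polynomial of a standard Gaussian vector [12, Chapter 2]. Different orders are orthogonal, $\mathbb EI_k(A)^2=k!|A|^2$, and $\partial_aI_k(A)=kI_{k-1}(A(a,\cdot))$. Moreover,
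$$I_k(A)I_k(A')=\sum_{r=0}^k r!\binom kr^2I_{2k-2r}\big(\operatorname{sym}(A\otimes_rA')\big),$$
where $\otimes_r$ contracts $r$ indices.

## Appendix B. Proofs

### B.1 Proof of Theorem 3.3

**Problem setup.** Every feasible $q$ has $\sum_jq_j\le K$. Thus $0\le\Psi\le K$. Also $\Psi$ is convex, hence continuous. The equation for $\rho_n$ is equivalent to
$$\frac\rho{\sigma^2+\rho}-\frac{t\Psi(t)}n=0,\qquad t=\frac n{\sigma^2+\rho}.\tag{1}$$
Since $t\Psi(t)$ is nondecreasing, the left side increases in $\rho\in[0,K]$ at rate at least $\sigma^2/(\sigma^2+K)^2$. It is nonpositive at $0$ and nonnegative at $K$. So the root exists, is unique, and moves by $O(\eta)$ when $\Psi$ changes by $O(\eta)$.

Fix a small $\eta>0$. We show that $\limsup|R_n-\rho_n|=O(\eta)$, passing to subsequences when convenient. Constants in $O(\eta)$ depend only on $K,\sigma,\delta$. Other constants may also depend on $\eta$.

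**Summary.** Step (I) constructs a Gaussian prior. Step (II) shows that its samples are close to $\mathcal H$. Step (III) computes the worst-case risk of its posterior mean. Step (IV) proves the lower bound.

**Step (I): the prior.** Choose a finite subset of the dense set in Definition 3.2 that has maximum $\Lambda\ge1/\eta$ and meets every subinterval of $[0,\Lambda]$ of length $\eta$. Keep the indices with $\lambda_j\le\Lambda$, requiring also $\theta_j=0$ if $\delta=0$. Let $\lambda_j'$ be the least chosen value that is at least $\lambda_j$. If $\delta>0$, let $\theta_j'$ be the least positive multiple of $\eta$ that is at least $\theta_j$. If $\delta=0$, put $\theta_j'=0$.

A feasible point of the rounded program is feasible for the original one. Conversely, a feasible point of the original program has mass at most $\eta$ on the discarded indices. Its remaining part becomes feasible for the rounded program after division by $1+O(\eta)$. So the two profiles differ by $O(\eta)$. From now on, $\rho$ is the root of (1) for the rounded program, and $t=n/(\sigma^2+\rho)$. Then $\rho=\rho_n+O(\eta)$.

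Suppose first that $\rho\to0$. Let $D$ be the number of kept indices. If $D>0$, the choice $q_j=c/D$ is feasible for a constant $c>0$, so $\rho\ge c/(1+tc/D)$. Hence $D=o(n)$. Estimating each kept coefficient by $n^{-1}\sum_iy_i\varphi_j(x_i)$ gives risk at most $\eta+O(D/n)$, by (F1) and (F2). This settles that case, so assume $\rho$ is bounded away from zero.

Let $q$ maximize the rounded program at $t$, and put $\beta_j=1/(1+tq_j)$. The Karush–Kuhn–Tucker conditions give $\alpha,\gamma\ge0$, with $\gamma=0$ if $\delta=0$, such that
$$\beta_j^2=\min(1,\alpha\lambda_j'+\gamma\theta_j'),\qquad b:=\sum_j\beta_j^2q_j=\alpha+\gamma\delta,\qquad\rho=\sum_j\beta_jq_j.\tag{2}$$
Cauchy–Schwarz gives $b\ge\rho^2/K$. Now $\lambda_j'\ge1/K$, and $\theta_j'\ge\eta$ when $\delta>0$. So the $\beta_j$ are bounded away from zero, and $q_j=O(1/n)$ uniformly in $j$.

Index vectors and matrices by $\{j:q_j>0\}$, and set
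$$Q=\operatorname{diag}(q_j),\quad B=(I+tQ)^{-1},\quad z=(\varphi_j)_j,\quad\Phi=Q^{1/2}z,\quad M=\sum_jq_j\nabla\varphi_j\nabla\varphi_j^\top .$$
We claim that
$$\|Q\|=O(1/n),\qquad\operatorname{tr}Q\le K,\qquad\mathbb E\|M\|\to0.\tag{3}$$

Only the last assertion remains. By (2), $q_j$ is a nonincreasing function of $(\lambda_j',\theta_j')$. Let $q_*$ be its value at an occupied grid point $(\lambda,\theta)$, and let $J=J(\lambda,\theta)$. Then $q_*|J|\le K$. If $|J|\to\infty$, diffuseness gives $q_*\mathbb E\|M_J\|\to0$. If $|J|$ is bounded, then $q_*\mathbb E\|M_J\|\le q_*\Lambda|J|\to0$. Finally, $M\preceq\sum q_*M_J$, where the sum runs over boundedly many grid points. This proves (3).

We will use the following consequence. For every fixed $p$,
$$\sup_{\|A\|\le1}\big\|\Phi^\top A\Phi-\operatorname{tr}(AQ)\big\|_{L^p}\to0.\tag{4}$$
By symmetrizing $A$ and splitting it into positive and negative parts, it suffices to treat $0\preceq A\preceq I$. The function $F=|A^{1/2}\Phi|$ satisfies $|\nabla F|^2\le\|M\|$. Thus $\operatorname{Var}F\to0$ by (F1). Since $\mathbb EF^2\le K$, we get $\mathbb E|F^2-\mathbb EF^2|\to0$. By (F2), $|\Phi|^2$ is bounded in every $L^p$, and interpolation gives (4).

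**Step (II): the prior is almost Lipschitz.** Let $\xi$ be a standard Gaussian vector and $g=\xi^\top\Phi$. We construct $f_\xi\in\mathcal H$ with
$$\mathbb E\|f_\xi-g\|^2\to0.\tag{5}$$
Expectations in this step are over both $\xi$ and $x$.

At each point, $\nabla g(x)\sim N(0,M(x))$. So $|\nabla g(x)|^2$ has mean $\operatorname{tr}M(x)$ and variance at most $2\|M(x)\|\operatorname{tr}M(x)$. Since $\mathbb E\operatorname{tr}M=\sum_j\lambda_jq_j\le1$, Cauchy–Schwarz and (3) give
$$\mathbb E\big||\nabla g|^2-\operatorname{tr}M\big|\to0 .$$

Fix $s\in(0,1)$. The identity $|\nabla\varphi_j|^2=\lambda_j\varphi_j^2-\frac12\mathcal L(\varphi_j^2)$ yields
$$P_s\operatorname{tr}M=P_s\Big(\sum_j\lambda_jq_j\varphi_j^2\Big)-\tfrac12\mathcal LP_s|\Phi|^2 .$$
By (4), both quadratic forms on the right are within $o(1)$ of their means in $L^2$. The operator $\mathcal LP_s$ annihilates constants and has norm at most $1/s$. Hence $P_s\operatorname{tr}M$ is within $o(1)$ in $L^2$ of a constant that is at most one. It follows that
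$$h:=(P_s|\nabla g|^2-1)_+\quad\text{satisfies}\quad\mathbb Eh\to0 .$$

Put $u=P_{2s}g$. Then $\mathbb E\|u-g\|^2=\sum_jq_j(1-e^{-2s\lambda_j})^2\le2s$. By (F3) and Jensen's inequality,
$$|\nabla u|\le e^{2Ks}P_s\sqrt{P_s|\nabla g|^2}\le e^{2Ks}\big(1+P_s\sqrt h\big).$$

Fix $H>1$, let $\omega=(\mathbb Eh)^{1/2}+1/n$, and define
$$E=\{x:\ |u(x)|\le H,\ \ P_sh(x)\le\omega\}.$$
If $x\in E$ and $|x'-x|\le2H$, then (F4) gives
$$|\nabla u(x')|\le L:=e^{2Ks}\big(1+\sqrt\omega\,e^{2C_sH^2}\big)=e^{2Ks}+o(1).$$
Therefore $u$ is $L$-Lipschitz on $E$. Indeed, for two points within distance $2H$ we integrate along the segment between them. For more distant points we use $|u|\le H$.

Extend $u|_E$ to an $L$-Lipschitz function $\tilde u$ with values in $[-H,H]$, by McShane extension and clipping. We have $\mathbb Eu^4\le\mathbb Eg^4=O(1)$, and $\Pr(P_sh>\omega)\le\omega$ by Markov's inequality. Hence
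$$\mathbb E\|u-\tilde u\|^2\le4\,\mathbb E\big[u^2\mathbf 1_{|u|>H}\big]+4H^2\omega=O(H^{-2})+o(1).$$
The function $\tilde u/L$ is 1-Lipschitz, and its mean squared distance from $g$ is $O(s+H^{-2})+o(1)$.

Let $v$ be the $L^2$ projection of $g$ onto the closed convex set of 1-Lipschitz functions. Since $s$ and $H$ were arbitrary, $\mathbb E\|v-g\|^2\to0$. This set is closed under adding constants and $g$ is centered, so $v$ is centered.

If $\delta=0$, then $g$ is $G$-invariant. So is $v$, by uniqueness of the projection, and we take $f_\xi=v$.

If $\delta>0$, then $\mathcal I(g)=\sum_j\theta_jq_j\xi_j^2$ has mean at most $\delta$ and variance $O(1/n)$. The seminorm $\sqrt{\mathcal I}$ is at most $2\|\cdot\|$. Thus $\mathcal I(v)\le\delta+o(1)$ in probability. Take $f_\xi=\min\{1,\sqrt{\delta/\mathcal I(v)}\}\,v$. Since $\|v\|^2\le K$, (5) follows.

**Step (III): the upper bound.** Write $z_i=z(x_i)$ and
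$$V=\Big(Q^{-1}+\sigma^{-2}\sum_iz_iz_i^\top\Big)^{-1},\qquad\hat w=\sigma^{-2}V\sum_iy_iz_i .$$
This $\hat w$ is the estimator of Section 4. Let $V_-$ and $\hat w_-$ be the same quantities without the first example. Then $0\preceq V\preceq V_-\preceq Q$, and $V_--V$ has rank at most one.

Let $A$ be a deterministic diagonal matrix of bounded norm. Replacing one example changes $\operatorname{tr}(AV)$ by $O(1/n)$. By the Efron–Stein inequality, this bounded variable has variance $O(1/n)$. Condition on the other examples and apply (4) to the bounded matrix $AQ^{-1/2}V_-Q^{-1/2}$. This gives
$$z_1^\top AV_-z_1=\mathbb E\operatorname{tr}(AV)+o(1)\quad\text{in every }L^p.\tag{6}$$

Put $\bar\rho=\mathbb E\operatorname{tr}V$. Multiply $V(Q^{-1}+\sigma^{-2}\sum_iz_iz_i^\top)=I$ by $QA$ and take expected traces. The Sherman–Morrison formula and (6) give
$$\operatorname{tr}(AQ)=\mathbb E\operatorname{tr}(AV)+\mathbb E\frac{z_1^\top(nQA)V_-z_1}{\sigma^2+z_1^\top V_-z_1}=\mathbb E\operatorname{tr}\Big(A\Big(I+\frac{nQ}{\sigma^2+\bar\rho}\Big)V\Big)+o(1).$$
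Choosing $A=(I+nQ/(\sigma^2+\bar\rho))^{-1}$ shows that
$$\bar\rho=\sum_j\frac{q_j}{1+nq_j/(\sigma^2+\bar\rho)}+o(1).$$
By (2), $\rho$ solves this equation exactly. The monotonicity argument for (1) gives $\bar\rho=\rho+o(1)$. Using $AB$ in place of $A$, we conclude that
$$\mathbb E\operatorname{tr}(AV)=\operatorname{tr}(ABQ)+o(1),\qquad\operatorname{tr}V-\rho\to0\ \text{ in probability}.\tag{7}$$

Now fix $f\in\mathcal H$. All estimates below are uniform in $f$. Put
$$w=(f_j)_{q_j>0},\quad e=\hat w-w,\quad e_-=\hat w_--w,\quad\mathcal R=\|f\|^2-|w|^2+\mathbb E|e|^2 .$$
Thus $\mathcal R$ is the risk at $f$. Let $\zeta_i=(y_i-z_i^\top\hat w)/\sigma^2$ and $r=y_1-z_1^\top\hat w_-$. The normal equations and the Sherman–Morrison formula give
$$\hat w=Q\sum_i\zeta_iz_i,\qquad\zeta_1=\frac r{\sigma^2+z_1^\top V_-z_1},\qquad e=e_-+\zeta_1V_-z_1.\tag{8}$$

Comparing the ridge objective with its value at zero shows that $|\hat w|^2$ and $|\hat w_-|^2$ are at most $\|Q\|\sum_iy_i^2/\sigma^2$. By (F1), they are bounded in every $L^p$. By (F1) and (F2), so is $r$. The same holds for $a^\top z_1$ whenever $a$ is independent of $x_1$ and $|a|$ is bounded in every $L^p$. Also $|V_-z_1|^2\le\|Q\|\,|\Phi(x_1)|^2$. Hence, in every $L^p$,
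$$|e-e_-|=o(1),\qquad\zeta_1=\frac r{\sigma^2+\rho}+o(1).$$
By orthonormality, $\mathbb E[rz_1\mid\hat w_-]=-e_-$ and $\mathbb Er^2=\sigma^2+\mathcal R+o(1)$.

Pair the first identity in (8) with $B^2w$, and then with $Be$. Exchangeability of the examples, together with (6) and (7), gives
$$\mathbb E\,w^\top B^2\hat w=-t\,\mathbb E\,w^\top B^2Qe+o(1),$$
$$\mathbb E\,e^\top B\hat w=-t\,\mathbb E\,e^\top BQe+t\operatorname{tr}(B^2Q^2)\,\frac{\sigma^2+\mathcal R}{\sigma^2+\rho}+o(1).$$
In the second line, the two main terms come from the two summands of $e$ in (8).

Substitute $\hat w=w+e$ and use $B(I+tQ)=I$. The first line becomes $\mathbb E\,w^\top Be=-|Bw|^2+o(1)$. Since $t\operatorname{tr}(B^2Q^2)=\sum_j\beta_j(1-\beta_j)q_j=\rho-b$, the second line becomes
$$\mathbb E|e|^2=|Bw|^2+(\rho-b)\frac{\sigma^2+\mathcal R}{\sigma^2+\rho}+o(1).$$

The sequence $(f_j^2)$ is feasible for the original program. So (2) gives
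$$\|f\|^2-|w|^2+|Bw|^2\le\eta+\sum_{j\text{ kept}}(\alpha\lambda_j'+\gamma\theta_j')f_j^2\le b+O(\eta).$$
Combining the last two displays,
$$(\mathcal R-\rho)\,\frac{\sigma^2+b}{\sigma^2+\rho}\le O(\eta)+o(1).$$
Hence $R_n\le\rho+O(\eta)+o(1)$.

**Step (IV): the lower bound.** Let $P$ be the joint law of $\xi$ and the sample when the target is $g$. Let $P'$ be the same law when the target is $f_\xi$. By (5),
$$\mathrm{KL}(P'\|P)=\frac n{2\sigma^2}\,\mathbb E\|f_\xi-g\|^2=o(n).$$

Let $\hat f$ be any estimator. Under $P$, given the sample, the coefficients of $g$ are Gaussian with covariance $V$. So $\|g-\hat f\|$ has conditional second moment at least $\operatorname{tr}V$. It is a $\|V\|^{1/2}$-Lipschitz function of a standard Gaussian vector, and $\|V\|=O(1/n)$.

Fix a small $\kappa>0$. By (F5), the event
$$\mathcal E=\{\operatorname{tr}V\ge\rho-\kappa,\ \ \|g-\hat f\|^2\le\rho-2\kappa\}$$
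has $P(\mathcal E)\le e^{-cn}$ for large $n$, where $c>0$ does not depend on $\hat f$. The entropy inequality in (F5) then gives $P'(\mathcal E)\to0$.

The matrix $V$ depends only on the inputs, so (7) also holds under $P'$. Thus $\|g-\hat f\|^2>\rho-2\kappa$ with $P'$-probability tending to one. By (5),
$$\mathbb E_{P'}\|f_\xi-\hat f\|^2\ge\rho-2\kappa-o(1).$$
Since $f_\xi\in\mathcal H$ and $\kappa$ is arbitrary, $R_n\ge\rho-o(1)$. ∎

### B.2 Proof of Theorem 3.4

The following lemma deduces diffuseness from a count of invariants.

**Lemma B.1.** *Let $G$ be a compact orthogonal group, and let $A_1,\dots,A_D$ be orthonormal $G$-invariant symmetric tensors of order $k\ge1$. Put $h_i=I_k(A_i)/\sqrt{k!}$ and $\chi=\max_{0\le j<k}\mathbb E_{g\in G}|\operatorname{tr}g|^j$. Under the standard Gaussian measure,*
$$\mathbb E\Big\|\sum_i\nabla h_i\nabla h_i^\top\Big\|\le C_k\sqrt{D\chi}.$$

*Proof.* Let $\Pi=\sum_iA_iA_i^\top$. For $1\le s\le k$, let $\Pi_s$ be its partial trace over the last $k-s$ tensor factors. The projection onto all invariant tensors is $\mathbb Eg^{\otimes k}$, so $\Pi\preceq\mathbb Eg^{\otimes k}$. Partial traces preserve this order. Hence
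$$0\preceq\Pi_s\preceq\mathbb E\big[(\operatorname{tr}g)^{k-s}g^{\otimes s}\big].$$
Thus $\|\Pi_s\|\le\chi$. Since $\operatorname{tr}\Pi_s=D$, we get $\|\Pi_s\|_{\rm HS}^2\le D\chi$.

By (F6), the $(a,a')$ entry of $\sum_i\nabla h_i\nabla h_i^\top$ equals
$$\sum_{s=1}^kc_{k,s}\,I_{2s-2}\big(\operatorname{sym}\Pi_s((a,\cdot),(a',\cdot))\big)$$
for constants $c_{k,s}$. Symmetrization does not increase norms. So the expected squared Hilbert–Schmidt norm of the matrix is at most $C_k\sum_s\|\Pi_s\|_{\rm HS}^2$. ∎

**Case (a).** Let $O_j=\mathbb E_g\operatorname{fix}(g)^j$ be the number of orbits on $[d]^j$. This sequence is nondecreasing. Jensen's inequality, and separating the tuples with a repeated entry, give
$$O_{j-1}\le O_j^{1-1/j},\qquad D_j\le O_j\le j!\,D_j+\binom j2O_{j-1}.\tag{9}$$
So for fixed $j$, if $O_j\to\infty$, then $D_j\asymp O_j$ and $O_{j-1}=o(O_j)$.

Let $\psi_0=1,\psi_1,\dots$ be the orthonormal eigenfunctions for $\nu$, with eigenvalues $0<\kappa_1\le\kappa_2\le\cdots$. The normalized orbit sums of the products $\prod_i\psi_{a_i}(x_i)$ form an invariant eigenbasis. Call site $i$ *active* if $a_i\ne0$.

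Fix $\lambda\ge\kappa_1$, and let $k=\lfloor\lambda/\kappa_1\rfloor$ and $J=J(\lambda,0)$. Each product occurring in $J$ has at most $k$ active sites. There are $O(O_{k-1})$ basis functions in $J$ with fewer than $k$ active sites. The number with exactly $k$ lies between $D_k$ and $O(O_k)$.

Suppose $|J|\to\infty$. Then $O_k\to\infty$ and $|J|\asymp O_k$. The functions of the first kind contribute $O(O_{k-1})=o(|J|)$ to $\mathbb E\operatorname{tr}M_J$.

The functions of the second kind involve only those $\psi_a$ with $\kappa_a<2\kappa_1$, say $1\le a\le m$. They are homogeneous polynomials of degree $k$ in the blocks $u_i=(\psi_a(x_i))_{a\le m}$, and are affine in each block. Under a standard Gaussian law for $u$, they are orthonormal Hermite polynomials. A permutation $g$ acts on $u$ with trace $m\operatorname{fix}(g)$. Let $W(u)$ be their Jacobian with respect to $u$. For Gaussian $u$, Lemma B.1 gives
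$$\mathbb E\|W(u)\|^2=O\big(\sqrt{O_kO_{k-1}}\big)=o(|J|).\tag{10}$$
If $\nu$ is Gaussian, then $u=x$ and we are done.

Otherwise the $\psi_a$ and their gradients are bounded. By the chain rule, it suffices to prove (10) for the actual law of $u$. Let $Y$ be a centered random vector in $[-c,c]^m$, let $\epsilon$ be a random sign, and let $\Gamma$ be standard Gaussian in $\mathbb R^m$. For convex $F$,
$$\mathbb EF(Y)\le\frac1m\sum_a\mathbb EF(mY_ae_a)\le\frac1m\sum_a\mathbb EF(mc\,\epsilon\,e_a)\le\mathbb EF\big(mc\sqrt{\pi/2}\,\Gamma\big).$$
The last step is Jensen's inequality conditional on the sign of $\Gamma_a$.

The function $\|W(u)\|^2$ is convex in each block and homogeneous of degree $2k-2$. Replacing the blocks by Gaussian ones, one at a time, therefore costs a total factor $(mc\sqrt{\pi/2})^{2k-2}$. This proves (a).

In the remaining cases we may assume $d\to\infty$, since $|J|$ is bounded when $d$ is.

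**Case (b).** Fix $\lambda\ge\kappa_1$ and $\theta>0$, and define $k$ as above. Case (a) with the trivial group gives
$$\mathbb E\|M_{J(\lambda,\theta)}\|\le\mathbb E\|M_{J(\lambda,4)}\|=o(d^k).$$
It remains to show that $|J(\lambda,\theta)|=\Omega(d^k)$.

For a large fixed $\ell$, place $\Omega(d)$ cubes of side $\ell$ in the grid, separated by gaps of width $\ell$. Let $E$ be the span of their indicators. Each realization of $T$ changes an indicator only near the boundary of its cube, and these boundary regions are disjoint. So $|Tv-v|^2\le C|v|^2/\ell$ on $E$. By telescoping,
$$|T^{\otimes k}A-A|^2\le Ck^2|A|^2/\ell\quad\text{for }A\in E^{\otimes k}.$$

Consider the products, over $k$ distinct cubes, of the sums $\sum_{i\in\text{cube}}\psi_1(x_i)$. They span a space of dimension $\Omega(d^k)$ inside the eigenspace of $\mathcal L$ with eigenvalue $k\kappa_1\le\lambda$. Their coefficient tensors lie in $E^{\otimes k}$. So $\mathcal I(f)\le\theta\|f\|^2$ on this space when $\ell$ is large. The min–max principle gives the required count.

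**Case (c).** Whitening commutes with $G$ and changes gradients by a bounded matrix. After whitening, the complexified eigenfunctions are Hermite monomials in the Fourier basis. Integer frequencies $j_1,\dots,j_l$ give the eigenvalue $\sum_i1/S(2\pi j_i/d)\ge l$.

Fix a noninteger $\lambda>1$, and let $k=\lfloor\lambda\rfloor$ and $J=J(\lambda,0)$. For a small $c>0$, every monomial of degree $k$ with all $|j_i|\le cd$ has eigenvalue at most $\lambda$.

Suppose $G$ contains exactly $m$ shifts. They fix a monomial when $m$ divides $\sum_ij_i$. Choose the first $k-1$ frequencies of size at most $cd/2k$. Choose the last one so that the sum is a multiple of $m$ of size at most $cd/2$. This gives $\Omega(d^k/m)$ monomials. A reflection negates the frequencies, and so fixes each such monomial or pairs it with a multiple of another. Hence $|J|=\Omega(d^k/m)$.

Every nonidentity element fixes at most two sites. Thus $\chi=O(1+d^{k-1}/m)$, which is $o(|J|)$ when $|J|\to\infty$. Apply Lemma B.1 in each degree up to $k$.

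**Case (d).** Let $k\le\lambda$ be the largest positive degree containing a nonzero invariant. If there is none, $J(\lambda,0)$ is empty. Otherwise $(\mathbb R^m)^{\otimes k}$ contains a nonzero invariant tensor, since $(\mathbb R^{md})^{\otimes k}$ is a direct sum of copies of this representation. Evaluating the tensor on $k$ distinct points gives $|J(\lambda,0)|\ge\binom dk$. Since $\chi\le(md)^{k-1}$, Lemma B.1 again applies in each degree up to $k$. ∎

### B.3 Proof of Corollary 3.5 and the Examples

The eigenvalues for one site are $0,1,2,\dots$ in the Gaussian case and $0,1,4,\dots$ in the uniform case. Suppose $D_k\to\infty$. By (9) and the basis in case (a), the invariant spectrum consists of:

- $o(D_k)$ eigenvalues below $k$;
- $(1+o(1))D_k$ eigenvalues equal to $k$;
- eigenvalues at least $k+1$, of which at least $D_{k+1}$ equal $k+1$.

Moreover, $D_{k+1}/D_k\to\infty$ by (9).

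Take $t=\tau D_k$ with $\tau>0$ fixed. The first group contributes $o(1)$ to $\Psi(t)$, since each term is at most $1/t$. A total mass $a$ on the second group contributes at most $a/(1+\tau a)+o(1)$, by concavity. A mass $b$ on the third group contributes at most $b$. Spreading the masses evenly on the eigenvalues $k$ and $k+1$ attains both bounds asymptotically. Therefore
$$\Psi(\tau D_k)\to\max_{0\le a\le1/k}\Big(\frac a{1+\tau a}+\frac{1-ka}{k+1}\Big)=\begin{cases}\dfrac1{k+\tau},&\tau\le\sqrt{k(k+1)}-k,\\[3mm]\dfrac1{k+1}\Big(1+\dfrac{(\sqrt{k+1}-\sqrt k)^2}\tau\Big),&\text{otherwise.}\end{cases}$$

The limit is continuous and strictly decreasing, and its inverse is $\tau(\varepsilon)$. Let $n=\lfloor(\sigma^2+\varepsilon)\tau D_k\rfloor$. By the monotonicity in (1), $\limsup\rho_n<\varepsilon$ if $\tau>\tau(\varepsilon)$, and $\liminf\rho_n>\varepsilon$ if $\tau<\tau(\varepsilon)$. Theorems 3.3 and 3.4(a), and the monotonicity of $R_n$ in $n$, give the formula.

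If $D_k$ is bounded, then so is $O_k$, by (9). There are then boundedly many invariant eigenvalues below $k+1$, so $\Psi(t)\le\frac1{k+1}+O(1/t)$. Uniform convergence in Theorem 3.3 bounds $n(\varepsilon)$. ∎

**Counts for Section 6.** A flip fixes $o(d^k)$ sets of size $k$, so Burnside's lemma gives $D_k\sim\frac12\binom dk$. Only boundedly many nontrivial translations fix a set of size $k$, and each fixes $O(d^{k/2})$ such sets. This gives $D_k\sim\binom dk/d$. For disjoint swaps, $D_k\sim\binom{d/2}k$.

For tokens, almost every orbit uses $k$ distinct positions within a token. Such an orbit is determined by these positions and their partition among tokens. Hence $D_k\sim\mathrm{Bell}(k)\binom{d/m}k$.

For rotations, the invariants of degree $j\ge2$ have dimension $(1+o(1))\binom dj\mathbb E(\operatorname{tr}g)^j$, and this moment is positive. The calculation above applies with this count in place of $D_j$, using Theorem 3.4(d).

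For bounded shifts, a Fourier monomial with total frequency $\omega$ has $\theta=\mathbb E_s|1-e^{is\omega}|^2$. In degree $k$ the total frequencies equidistribute. In degree $k+1$, the monomials with $|\omega|\le d^{-1/2}$ have $\theta\to0$, and their number divided by $d^k$ tends to infinity. Splitting the spectrum into the same three groups gives the stated limit.

### B.4 Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* For independent Gaussian points and a fixed permutation $g$, the variable $|x-gx'|^2$ has law $2\chi_d^2$. It is at most $3d/2$ with probability $e^{-\Omega(d)}$. A union bound over pairs and over $G_2$ shows that, with probability tending to one, all squared $G_2$-distances in the sample exceed $3d/2$.

For $G_1$, use orthonormal sum and difference coordinates $(a,b)$ in each pair of sites. The swap sends $b$ to $-b$. The squared $G_1$-distance is therefore a sum of $d/2$ independent copies of
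$$(a-a')^2+(|b|-|b'|)^2 .$$
Its mean is $(2-2/\pi)d<3d/2$. By Bernstein's inequality and a union bound, all squared $G_1$-distances are below $3d/2$ with probability tending to one.

Thus $\mathcal N_{G_2}=n$ for $r^2\le3d/2$, and $\mathcal N_{G_1}=1$ for $r^2\ge3d/2$. This proves the comparison.

Finally, $D_3\asymp d^3$ for $G_1$ and $D_3\asymp d^2$ for cyclic shifts. The group $\mathrm{PGL}_2(\mathbb F_{d-1})$ is 3-transitive and has order below $d^3$, so it has $D_3=1$. Apply Corollary 3.5. ∎

*Proof of Proposition 5.2.* We use a standard birthday argument. Draw $m=2n^3$ Gaussian points. Let $\mu'$ pick one of them uniformly and apply a uniform element of $G$.

By the union bound above, the $m$ orbits are at distance at least $2$ from one another with probability tending to one. Every balanced $\pm1$ labeling of the orbits then extends to a centered, invariant, 1-Lipschitz function. Choose such a labeling uniformly. A sample meets at most $n$ orbits. Given their labels, each other label has conditional mean at most $n/(m-n)$ in absolute value. Hence $R_n\ge1-o(1)$ under $\mu'$, and so $\mathbb EZ\ge1-o(1)$ under $\mu'$.

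Averaged over $\mu'$, the sample is within total variation distance $n^2/m\to0$ of a Gaussian sample. Since $0\le Z\le1$, the claim follows. ∎
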